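# The Heat of Prediction: A Coding Theorem for the Ambiguity Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating a finite memory generally erases information, and erasure produces heat. We determine the least erasure rate of finite-state predictors whose log-loss approaches the entropy rate. The result holds for every stationary finite-alphabet process with finite excess entropy, and for predictors that may reread any fixed number of past symbols. For every finite-state hidden Markov process, the answer is the ε-machine's own erasure rate plus an additional term: the entropy rate minus the ambiguity rate of Jurgens and Crutchfield. When the transition matrices are invertible, this term is the entire cost. Deterministic predictors approach the limit as closely as noisy ones. Summing the cost over look-back lengths gives the statistical complexity minus the excess entropy. At finite accuracy and for strictly positive matrices, the same sum yields the statistical complexity dimension. A counterexample shows that the erasure formula can fail when the excess entropy is infinite.

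## I. Introduction

A physical predictor spends two resources. It needs memory to hold what it has learned, and it dissipates heat when it clears that memory for reuse [1–3]. Computational mechanics measures the first through the ε-machine, the minimal optimal predictor of a process [4]. For most hidden Markov processes, though, the ε-machine has infinitely many states [5, 6]. A finite device can only approximate it.

Jurgens and Crutchfield [7] introduced the *ambiguity rate* $h_a$ to describe this regime. They proposed that its difference from the entropy rate, $h_\mu-h_a$, is the rate at which an optimal predictor must accumulate information. Their derivation subtracts two state entropies, both infinite in the cases of interest. It leaves open what the difference means for a predictor that can be built.

The following answers this with a coding theorem. Consider finite-state predictors that can reread the previous $k$ symbols. Let $Q_k$ be their least erasure rate, in the limit of vanishing prediction regret. For every finite-state hidden Markov process we prove
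$$
Q_k=h_\mu-h_a+H[R_0\mid R_1,X_{-k:1}],\tag{1}
$$
where $R_t$ is the causal state. The last term is what the ε-machine itself erases. It tends to zero with $k$, and it is identically zero for invertible transition matrices. In that case the ideal predictor is logically reversible, yet every sufficiently accurate finite predictor erases nearly $h_\mu-h_a$ bits per symbol or more.

Equation (1) follows from a formula valid for all stationary processes with finite excess entropy. We also show that this hypothesis cannot be dropped, and that randomness in the predictor gives no advantage for any stationary process at any accuracy.

Several earlier results are close. Still, Sivak, Bell, and Crooks [8] tied the dissipation of a given system to its nonpredictive information, which is our cost at $k=0$. References [9–11] calculate the dissipation of pattern generators and extractors, and Refs. [9, 10] already connect it to statistical complexity minus excess entropy. Merhav [12] treats finite-state engines that rewrite or erase the tape. Here the tape is read-only, and we optimize over all finite predictors of a process whose ε-machine may be infinite.

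On the geometric side, $Q_0$ turns out to have the form of Feng and Hu's projection entropy [13]. Marzen and Crutchfield [14] related the dimension of the causal states to the memory of nearly optimal predictors. Our deterministic construction adapts bits-back coding and asymmetric numeral systems [15–17]. The counterexample borrows from bounded-storage cryptography and space-bounded pseudorandomness [18, 19].

Sections II and III fix notation, and Sec. IV defines the predictors. Section V proves the coding theorem. Sections VI and VII connect it to the ambiguity rate and the statistical complexity dimension. Section VIII gives examples, the last of which is analyzed in the Supplementary Materials.

## II. Processes

A *process* is a stationary sequence $(X_t)_{t\in\mathbb Z}$ over a finite alphabet $\mathcal A$. Ergodicity is not assumed. We write $X_{s:t}=X_s\cdots X_{t-1}$, omitting an index when it is infinite.

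The *causal state* is the conditional law of the future:
$$R_t=\Pr(X_{t:}\mid X_{:t}).$$
Past and future are conditionally independent given $R_t$. The states obey $R_{t+1}=f^{(X_t)}(R_t)$, where $f^{(x)}$ conditions a law on its first symbol being $x$ and then deletes that symbol. We define $f^{(x)}$ arbitrarily, but measurably, where $x$ has probability zero. The states and these maps form the ε-machine.

A *hidden Markov process* is generated by nonnegative $N\times N$ matrices $T^{(x)}$ with stochastic sum, started from a stationary distribution. Let $\lambda_i$ be the law of the future given hidden state $i$. Let $\mathcal V$ be the linear span of these laws and $\Pi$ their convex hull. Then $R_t\in\Pi$.

The linear map $\tau_x\lambda=\lambda(x\,\cdot)$ preserves $\mathcal V$, because
$$\tau_x\lambda_i=\sum_jT^{(x)}_{ij}\lambda_j.\tag{2}$$
The map $f^{(x)}$ is $\tau_x$ followed by normalization. When the $\lambda_i$ are linearly independent, $\Pi$ is the mixed-state simplex and these maps form the driven iterated function system of Ref. [7].

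## III. Information Theory

Logarithms are to base two. For a variable $U$ that need not be discrete, $H[U|V]$ is the mean Shannon entropy of its conditional law. It is infinite unless that law is almost surely purely atomic.

By stationarity,
$$h_k:=H[X_0|X_{-k:0}]=H[X_{-k-1}|X_{-k:0}].$$
These numbers decrease to the entropy rate $h_\mu$. The *excess entropy*, *statistical complexity*, and *ambiguity rate* are
$$
\mathbf E=I[X_{:0};X_{0:}]=\sum_{k\ge0}(h_k-h_\mu),\qquad C_\mu=H[R_0],\qquad h_a=H[X_0,R_0|R_1].
$$
A hidden Markov process has $\mathbf E\le\log N$. We also use
$$a_k=H[X_{-k-1}\mid X_{-k:0},R_0],\tag{3}$$
the uncertainty in a past symbol given the causal state and the $k$ symbols that followed it.

Besides Pinsker's inequality, two standard estimates are needed.

*Continuity* [20, Lemma 2]. Let $X$ take values in $\mathcal A$ and $V$ in any finite set. If two laws of $(X,V)$ are within total variation distance $p$, their values of $H[X|V]$ differ by at most
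$$g(p)=2p\log|\mathcal A|+(1+p)\log(1+p)-p\log p.\tag{4}$$
The function $g$ is increasing and concave, with $g(0)=0$. It does not depend on the range of $V$.

*Rare events.* If an event $F$ has probability at most $q$ under the product of the marginals of $(U,V)$, then data processing for relative entropy gives
$$\Pr(F)\le\frac{I[U;V]+1}{\log(1/q)}.\tag{5}$$

## IV. Finite-State Predictors

**Definition 1.** A *predictor with look-back $k$* has a memory $M_t$ with values in a finite set $\mathcal M$, started in a fixed state at time zero. Its *configuration* is $Y_t=(M_t,X_{t-k:t})$. At each step it

1. issues a forecast $q(\cdot\,|Y_t)$ for $X_t$,
2. reads the window $W_t=X_{t-k:t+1}$, and
3. draws $M_{t+1}$ from a kernel depending on $(M_t,W_t)$, using fresh noise independent of the process.

It is *deterministic* if $M_{t+1}$ is a function of $(M_t,W_t)$.

Write $\langle v_t\rangle=\limsup_n n^{-1}\sum_{0\le t<n}v_t$.

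**Definition 2.** A predictor's *regret* and *erasure rate* are
$$
\rho=\big\langle\mathbb E[-\log q(X_t|Y_t)]\big\rangle-h_\mu,\qquad
\kappa=\big\langle H[M_t|W_t]-H[M_{t+1}|W_t]\big\rangle .
$$
Taking the infimum over predictors with look-back $k$, set
$$Q_k(r)=\inf\{\kappa:\rho<r\},\qquad Q_k=\lim_{r\downarrow0}Q_k(r).$$

By Landauer's bound with side information [1, 3], a device that acts only on its memory and a read-only window releases at least $\kappa\,k_BT\ln2$ of heat per step. For a deterministic predictor, the erasure at step $t$ is $H[M_t|M_{t+1},W_t]$, the information needed to undo that step.

The chain rule gives
$$H[M_t,W_t]=H[Y_t]+H[X_t|Y_t],\qquad H[M_{t+1},W_t]=H[Y_{t+1}]+H[X_{t-k}|Y_{t+1}].$$
The configuration entropies are bounded and telescope. We obtain the *balance equation*
$$\kappa=\big\langle H[X_t|Y_t]-H[X_{t-k}|Y_{t+1}]\big\rangle.\tag{6}$$
At $k=0$ this is the nonpredictive information per step of Ref. [8].

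For comparison, a predictor that stores the last $L>k$ symbols has regret $h_L-h_\mu$ and erasure rate $h_L$. Thus $Q_k\le h_\mu$.

## V. Minimal Erasure Rate

**Theorem 1.** *Every stationary process satisfies $Q_k\ge h_\mu-a_k$ for all $k\ge0$. If $\mathbf E<\infty$, then*
$$Q_k=h_\mu-a_k.$$

### A. Accurate predictors reveal the causal state

Consider a predictor with regret less than $r$. Its regret at step $t$,
$$\rho_t=\mathbb E[-\log q(X_t|Y_t)]-h_\mu,$$
satisfies $\rho_t\ge H[X_t|Y_t]-h_\mu\ge0$.

Fix $L$. Let $R^L_t$ be the marginal of $R_t$ on $\mathcal A^L$, and let $\widehat R_t=\Pr(X_{t:t+L}|Y_t)$. The configuration $Y_{t+j}$ is generated from $(Y_t,X_{t:t+j})$ by independent noise, so
$$H[X_{t+j}|Y_t,X_{t:t+j}]\le H[X_{t+j}|Y_{t+j}]\le h_\mu+\rho_{t+j}.$$
Summing over $j<L$ gives
$$\mathbb E\,D(R^L_t\,\|\,\widehat R_t)=H[X_{t:t+L}|Y_t]-Lh_\mu\le\sigma_t:=\sum_{j<L}\rho_{t+j}.$$
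Pinsker's inequality yields $\mathbb E\|R_t^L-\widehat R_t\|_1\le\sqrt{2\sigma_t}$.

Partition $\mathbb R^{\mathcal A^L}$ into cubes of side $\epsilon$, translated by an independent uniform shift $u$. Let $Z_t$ be the cube containing $R_t^L$, and put
$$a_k(L,\epsilon)=H[X_{-k-1}\mid X_{-k:0},Z_0,u].$$
The points $R^L_t$ and $\widehat R_t$ lie in different cubes with probability at most $\sqrt{2\sigma_t}/\epsilon$. The configuration $Y_t$ determines both $\widehat R_t$ and $X_{t-k:t}$. Applying Eq. (4) for each $u$ and averaging, we get
$$H[X_{t-k-1}|Y_t]\le a_k(L,\epsilon)+g\big(\sqrt{2\sigma_t}/\epsilon\big).$$
Since $\langle\sigma_t\rangle<Lr$, the balance equation and concavity give
$$Q_k(r)\ge h_\mu-a_k(L,\epsilon)-g\big(\sqrt{2Lr}/\epsilon\big).\tag{7}$$

Let $r\to0$, then $\epsilon\to0$ through powers of two, and then $L\to\infty$. Martingale convergence gives $a_k(L,\epsilon)\to a_k$. This proves the lower bound.

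### B. Predicting from a sampled state

By Eq. (6), an efficient predictor should reveal no more about past symbols than the causal state does. Rounding the causal state at each step does not guarantee this, since rounding errors can themselves record the past. Instead, the predictor will occasionally draw a plausible causal state at random and follow its orbit without error.

Assume $\mathbf E<\infty$ and fix $\delta>0$. Let $\widetilde R_0$ be drawn from $\Pr(R_0|X_{-n:0})$ using independent noise. The relative entropy of the law of $(X_{-n:},R_0)$ from that of $(X_{-n:},\widetilde R_0)$ is
$$I[R_0;X_{0:}|X_{-n:0}]\le\mathbf E-I[X_{-n:0};X_{0:}],$$
which tends to zero with $n$. Choose $n>k$ so that the two laws are within total variation distance $\delta$. This comparison covers the entire future. Set $\widetilde R_{t+1}=f^{(X_t)}(\widetilde R_t)$.

Choose a finite partition $\mathcal Q$ of the state space with $H[X_0|\mathcal Q(R_0)]\le h_\mu+\delta$. For a horizon $m$, define finite partitions backward in time:
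$$\mathcal P_m=\mathcal Q,\qquad\mathcal P_t=\mathcal Q\vee\bigvee_{x}(f^{(x)})^{-1}\mathcal P_{t+1}.$$
The cell $\mathcal P_t(\widetilde R_t)$ and the symbol $X_t$ determine $\mathcal P_{t+1}(\widetilde R_{t+1})$.

The predictor carries a clock and works in cycles of length $n+m$. It first records $n$ symbols, and on the last of these steps it replaces the record by a sample of $\mathcal P_0(\widetilde R_0)$. For the next $m$ steps it holds only $\mathcal P_t(\widetilde R_t)$. The final update clears this cell. Its forecast is always the true conditional law given its configuration, which is the same in every cycle.

At each of the last $m$ steps, Eq. (4) lets us replace the sampled state by the true one:
$$H[X_t|Y_t]\le h_\mu+\delta+g(\delta),\qquad H[X_{t-k}|Y_{t+1}]\ge a_k-g(\delta).$$
The second inequality also uses that a cell is a function of the state. Each recording step contributes at most $\log|\mathcal A|$ to the loss and to Eq. (6). Therefore, as $m\to\infty$,
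$$\rho\le\delta+g(\delta)+o(1),\qquad\kappa\le h_\mu-a_k+\delta+2g(\delta)+o(1).$$
Letting $\delta\to0$ proves Theorem 1. ∎

### C. Removing the noise

This predictor absorbs a large amount of entropy when it samples and releases it later. A deterministic predictor cannot do that, since its erasure is nonnegative at every step. It can nevertheless reach the same average.

**Theorem 2.** *For every stationary process, every $k\ge0$, and every $r>0$, the infimum $Q_k(r)$ is unchanged if only deterministic predictors are allowed. Their updates can be taken to be almost surely invertible given the window, except once per cycle, when one integer is discarded.*

The construction saves discarded information in an integer register and later reuses it in place of noise.

**Lemma 1.** *Let $(\beta_c)$ be a finite positive probability vector. There is an injection from pairs $(c,z)$, with $z$ a positive integer, to positive integers $z'$ such that $z'\le z/\beta_c$.*

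*Proof.* Order the pairs by $z/\beta_c$, breaking ties arbitrarily, and let $z'$ be the rank. It is at most $\sum_{c'}\lfloor\beta_{c'}z/\beta_c\rfloor\le z/\beta_c$. ∎

*Proof of Theorem 2.* Take a predictor with finite regret $\rho$ and erasure rate $\kappa$, and fix $\delta>0$.

*A reference predictor.* A *round* runs the given predictor for $m$ steps, with the last update replaced by a reset to the initial state. The reset adds at most $\log|\mathcal M|$ to the erasure. Fix $m$ so large that a round has mean loss at most $m(h_\mu+\rho+\delta)$ and total erasure at most $m(\kappa+\delta)$. A *cycle* consists of $B$ rounds and has length $n=Bm$.

Write the updates as $M_{t+1}=\omega_t(M_t,W_t)$, with independent random tables $\omega_t$ of laws $\nu_t$. Call $\omega=\omega_{0:n}$ the *seed*, and let $\nu=\prod_t\nu_t$. Only seeds and data words $x=x_{-k:n}$ of positive probability are considered. Every such pair has positive probability in the reference run.

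Using the probabilities of that run, evaluated along a trajectory, define
$$\phi_t=\log\frac{\Pr(M_{t+1}|W_t)}{\Pr(M_t|W_t)},\qquad\beta_t=\Pr(M_t,\omega_t|M_{t+1},W_t).$$
The mean of $\phi_t$ is the erasure at step $t$, and Bayes' rule gives
$$\beta_t=\nu_t(\omega_t)\,2^{-\phi_t}.\tag{8}$$
Let $\Phi(\omega,x)=\sum_{t<n}\phi_t$, and let $\Lambda(\omega,x)$ be the total loss. Denote their $\nu$-averages by $\overline\Phi(x)$ and $\overline\Lambda(x)$.

For fixed $x$, the products $\prod_t\beta_t$ are probabilities of distinct backward paths from the final reset state. Equation (8) therefore implies $\sum_\omega\nu(\omega)2^{-\Phi(\omega,x)}\le1$. By Jensen's inequality,
$$\overline\Phi(x)\ge0.\tag{9}$$

*Seeds may depend on the past.* Call $(\omega,x)$ *bad* if $\Phi>\overline\Phi+\delta n$ or $\Lambda>\overline\Lambda+\delta n$. For fixed $x$, both $\Phi$ and $\Lambda$ are sums of $B$ independent terms, bounded uniformly in $x$ and $B$. By Hoeffding's inequality, the bad seeds have $\nu$-measure at most $2^{-cB}$, for some $c>0$ and all large $B$. Hence the set
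$$\mathcal G=\big\{\omega:\Pr\big((\omega,X_{-k:n})\text{ is bad}\big)\le2^{1-cB}\big\}$$
has $\nu(\mathcal G)\ge1/2$.

Now let the seed be *any* function of $X_{:0}$ with values in $\mathcal G$. Then
$$I[\omega;X_{-k:n}]\le H[X_{-k:n}]-nh_\mu=o(n).$$
By Eq. (5), the pair is bad with probability tending to zero as $B\to\infty$, uniformly over such functions. Using Eq. (9), and writing $\Phi^+=\max(\Phi,0)$, we find for large $B$ that
$$\mathbb E\Phi^+\le n(\kappa+3\delta),\qquad\mathbb E\Lambda\le n(h_\mu+\rho+3\delta).\tag{10}$$

*The deterministic predictor.* Choose an integer $D$ with $D\nu(\omega)\ge1$ for all $\omega\in\mathcal G$. Since $\sum_{\omega\in\mathcal G}\lceil2D\nu(\omega)\rceil\ge D$, there is an injection from $\{1,\dots,D\}$ to pairs $(\omega,z_0)$ with
$$\omega\in\mathcal G,\qquad1\le z_0\le3D\nu(\omega).$$

Each cycle starts with a register value in $\{1,\dots,D\}$, read as such a pair. The memory holds a clock, $M_t$, the unused tables $\omega_{t:n}$, and a register $z_t$. The predictor issues the reference forecast and computes $M_{t+1}=\omega_t(M_t,W_t)$. It then packs $(M_t,\omega_t)$ and $z_t$ into $z_{t+1}$ by Lemma 1, using the reference weights $\Pr(\cdot,\cdot\,|M_{t+1},W_t)$. This step is invertible given $W_t$, and only finitely many register values occur.

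Equation (8) shows that
$$z_n\le z_0\prod_t\beta_t^{-1}\le3D\,2^\Phi.$$
On the last step, write $z_n=(j-1)D+z$ with $1\le z\le D$. The predictor keeps $z$ for the next cycle and discards $j$. Since $\log j\le\Phi^++2=O(n)$, the cycle's total erasure is at most
$$H[j]\le\mathbb E\Phi^++O(\log n).$$

Every cycle's seed is a function of earlier symbols, so Eq. (10) applies to every cycle. For large $B$, the regret is at most $\rho+3\delta$ and the erasure rate is at most $\kappa+4\delta$. ∎

In particular, $Q_k(r)\ge0$.

## VI. Ambiguity Rate

The ε-machine's own erasure with look-back $k$ is
$$u_k=H[R_0\mid R_1,X_{-k:1}].$$

### A. The excess cost of finite memory

**Theorem 3.** *If $\mathbf E$ and $h_a$ are finite, then*
$$Q_k=h_\mu-h_a+u_k,\qquad u_k\downarrow0.$$
*Both hypotheses hold for every finite-state hidden Markov process. If all its matrices $T^{(x)}$ are invertible, then $Q_k=h_\mu-h_a$ for every $k$.*

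*Proof.* The state $R_0$ is a function of $(R_{-1},X_{-1})$, and $X_{-1}$ is independent of earlier symbols given $R_{-1}$. Thus
$$H[X_{-k-2}\mid X_{-k-1:0},R_0,R_{-1}]=a_k.$$
Since $h_a=a_0+u_0$ is finite,
$$a_{k+1}-a_k=I[X_{-k-2};R_{-1}\mid X_{-k-1:0},R_0]=u_k-u_{k+1}.$$
It follows that $a_k=h_a-u_k$, and Theorem 1 gives the formula. Moreover, $R_0$ is a function of the past, so
$$u_0-u_k=I[R_0;X_{-k:0}|R_1,X_0]\ \uparrow\ I[R_0;X_{:0}|R_1,X_0]=u_0.$$

For a hidden Markov process it remains to show $u_0<\infty$. Let
$$V_j=\tau_{X_{-1}}\cdots\tau_{X_{-j}}\mathcal V,\qquad d_j=\mathbb E\dim V_j.$$
These subspaces decrease with $j$ and contain $R_0$. Let $J$ be the least $j$ for which $\tau_{X_0}$ is injective on $V_j$. By stationarity,
$$\Pr(J>j)\le\mathbb E[\dim V_j-\dim\tau_{X_0}V_j]=d_j-d_{j+1}.$$
Hence $\mathbb EJ\le N$.

Given $J$, $X_{-J:1}$, and $R_1$, the state $R_0$ is the unique probability measure in $V_J$ whose image is proportional to $R_1$. Therefore $u_0\le H[J,X_{-J:0}]<\infty$.

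If the matrices are invertible, Eq. (2) makes every $\tau_x$ bijective on $\mathcal V$. Then $J=0$ and $u_0=0$. ∎

### B. Interpreting the result

Reference [7] splits $h_a$ into contributions from identical maps, overlapping maps, and noninvertible maps. The first two sum to $a_0$, and the third is $u_0$. Theorem 3 says what each is worth. Relative to storing a long window, the first two save erasure with no look-back at all. The third is recovered as the look-back grows. The remainder, $h_\mu-h_a$, cannot be removed by any fixed look-back.

The chain rule also gives
$$I[X_{-n:0};R_0]=\sum_{k<n}(h_k-a_k).\tag{11}$$
When $h_a$ is finite, the increments tend to $h_\mu-h_a$. This is a form of the growth law proposed in Ref. [7] in which every quantity is finite. Letting $n\to\infty$ gives a sum rule.

**Corollary 1.** *If $\mathbf E<\infty$, then*
$$\sum_{k\ge0}Q_k=C_\mu-\mathbf E.$$
*In particular, a hidden Markov process with invertible matrices has either $Q_k=0$ for all $k$ and $C_\mu=\mathbf E$, or $Q_k=h_\mu-h_a>0$ for all $k$ and $C_\mu=\infty$.*

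## VII. Statistical Complexity Dimension

When this sum diverges, positive regret cuts it off. For a hidden Markov process, let $C_\mu(\epsilon)$ be the entropy of the cell containing $R_0$ in a grid of mesh $\epsilon$ on $\mathcal V$. Changing the linear coordinates or shifting the grid changes it by $O(1)$. The *statistical complexity dimension* [6] is
$$d_\mu=\lim_{\epsilon\to0}\frac{C_\mu(\epsilon)}{\log(1/\epsilon)}.$$

**Theorem 4.** *For a hidden Markov process whose matrices have strictly positive entries,*
$$\sum_{k\ge0}Q_k(r)=C_\mu(\sqrt r)+O\big(\log\log(1/r)\big)\qquad(r\to0).$$
*Consequently,*
$$d_\mu=\lim_{r\to0}\frac{2}{\log(1/r)}\sum_{k\ge0}Q_k(r),$$
*in the sense that the upper limits agree and the lower limits agree.*

No invertibility or separation condition is needed.

*Proof.* By Eq. (2), the maps $f^{(x)}$ send $\Pi$ into a compact convex subset $\Pi_0$ of its relative interior. Birkhoff's theorem [21] says that such projective maps contract the Hilbert metric of $\Pi$ by a uniform factor less than one. On $\Pi_0$ this metric is equivalent to any norm. Put $\ell=\log(1/r)$.

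*Lower bound.* Fix $L$ so that length-$L$ marginals determine elements of $\mathcal V$, and set $\epsilon=\ell^2\sqrt r$. By contraction, there is $K=O(\ell)$ such that $X_{-K:0}$ confines $R_0$ to a set of diameter $\epsilon$. In the notation of Sec. V A,
$$\sum_{k<K}\big(h_k-a_k(L,\epsilon)\big)=I[X_{-K:0};Z_0|u]\ge C_\mu(\epsilon)-O(1).$$
Sum Eq. (7) over $k<K$. The error terms total $Kg(\sqrt{2L}/\ell^2)=O(1)$, and the remaining $Q_k(r)$ are nonnegative. Therefore
$$\sum_kQ_k(r)\ge C_\mu(\epsilon)-\mathbf E-O(1)\ge C_\mu(\sqrt r)-O(\log\ell).$$

*Upper bound.* Now take $\epsilon=c\sqrt r$, with $c>0$ small. Let the memory range over a maximal $\epsilon$-separated subset of $\Pi_0$. Update it by applying $f^{(X_t)}$ and rounding, and use a clock to reset it every $m$ steps. Forecast with the stored state's one-symbol marginal.

Except during $O(\ell)$ steps after each reset, the stored state is within $O(\epsilon)$ of $R_t$. All symbol probabilities are bounded below, so the regret is $O(\epsilon^2)+O(\ell/m)$. This is less than $r$ for small $c$ and large $m$. With an overbar denoting the average over a period, we also have $\overline{H[M_t]}\le C_\mu(\epsilon)+O(1)$ for large $m$.

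Regard this one machine as a predictor with look-back $k$. Its erasure rate is at most
$$\overline{H[M_t|X_{t-k:t}]}-\overline{H[M_t|X_{t-k-1:t}]}.$$
The sum over $k$ telescopes to at most $\overline{H[M_t]}\le C_\mu(\sqrt r)+O(1)$. ∎

For these models, the two central quantities of Ref. [7] describe a single curve, the least erasure rate as a function of look-back. Its limiting plateau has height $h_\mu-h_a$, and its area diverges at a rate set by $d_\mu$.

## VIII. Examples

### A. Example: A noisy bit

Let a hidden bit flip with probability $p$ at each step and be reported incorrectly with probability $q$, where $0<p,q<1/2$. Both matrices are positive and have determinant $(1-2p)q(1-q)$. Theorem 3 gives $Q_k=h_\mu-h_a$.

In log-odds coordinates the maps form a contracting $C^1$ iterated function system on an interval. For such systems, the image of an ergodic measure is exact dimensional, with dimension equal to the projection entropy divided by the magnitude of the Lyapunov exponent $\lambda$ [13, Theorem 2.8]. The projection entropy is $H[X_0|R_0]-H[X_0|R_1]$. Thus
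$$Q_k=d_\mu|\lambda|\le|\lambda|.$$

In the simplex coordinate, the derivative of $f^{(x)}$ at $\eta$ is $\det T^{(x)}/\Pr(x|\eta)^2$. Also $h_\mu\ge H_2(q)$, where $H_2$ is the binary entropy. It follows that
$$Q_k\le-\log\big[(1-2p)q(1-q)\big]-2H_2(q).$$

At $p=0.01$ and $q=0.45$, a predictor that stores a long window erases more than $0.99$ bits per symbol. Deterministic predictors with arbitrarily small regret can erase less than $0.06$.

### B. Example: Infinite excess entropy

The lower bound in Theorem 1 holds for every process, but it need not be approachable.

**Theorem 5.** *For every $\delta>0$ there is a stationary process on four symbols such that, for all $k\ge0$,*
$$h_\mu-a_k\le\delta\qquad\text{and}\qquad Q_k\ge10^{-4}-\delta.$$

The process consists mostly of fair bits, arranged in nested blocks. Only a short summary of a block matters later. A key selects the summary, but the key is announced after the block has passed.

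The ε-machine knows each key in advance from a summary at a larger scale, so it records very little. A finite predictor has a largest scale that it can follow, and it must record data in bulk to obtain the keys. The Supplementary Materials give the construction and proof.

## IX. Conclusion

For a finite-state hidden Markov process, $h_\mu-h_a$ is the part of the erasure cost of optimal prediction that no fixed look-back removes. It is also exactly the amount by which the best finite approximations erase more than the ε-machine they approach. This gives the ambiguity rate a converse and a matching construction, with overlaps and singular matrices allowed.

Two questions remain. Our optimal predictors come with no useful bound on their size, and the joint tradeoff among memory, erasure, and regret is undetermined. For infinite excess entropy, Theorem 5 shows that a further cost can appear, and we have no general formula for it.

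---

# Supplementary Materials: Proof of Theorem 5

## 1. Construction

Take $n_0$ large, and put
$$n_j=2^jn_0,\qquad s_j=\lceil(\log n_j)^3\rceil,\qquad v_j=s_0+\dots+s_{j-1}.$$
We use maps $\operatorname{Ext}_j:\{0,1\}^{s_j}\times\{0,1\}^{n_j}\to\{0,1\}^{v_j}$ with two properties.

- For every $\theta$, the map $\operatorname{Ext}_j(\theta,\cdot)$ is linear over $\mathbb F_2$ and onto.
- If $\max_u\Pr(U=u)\le2^{-n_j/4}$ and $\theta$ is uniform and independent of $U$, then $(\theta,\operatorname{Ext}_j(\theta,U))$ is within $n_j^{-2}$ of uniform in $\ell^1$.

Trevisan's strong extractor, built from a linear code, provides these maps [22, 23]. For $n$ input bits with min-entropy $n/4$, at most $\sqrt n$ output bits, and error $n^{-3}$, it needs $O(\log^2n)$ seed bits and is linear for each seed. Extra seed bits are ignored. Testing on uniform input shows that only an $O(n^{-3})$ fraction of seeds give maps that are not onto. Replace those by arbitrary linear surjections.

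A level-$j$ block has a key of $v_j$ bits. A level-zero block consists of $n_0$ fresh fair *data bits*. A level-$(j+1)$ block with key $(\theta,K')$, where $|\theta|=s_j$, consists of

1. a *left child*, which is a level-$j$ block with key $K'$ and data bits $U$;
2. the string $\theta$, announced in the *marked* symbols $\bar0,\bar1$; and
3. a *right child*, which is a level-$j$ block with key $\operatorname{Ext}_j(\theta,U)$.

The block lengths satisfy $\ell_{j+1}=2\ell_j+s_j$. For large $n_0$, we have $\ell_j\le1.1n_j$, and the limiting density $\delta_0$ of marked symbols is at most $\delta$.

If a block's key is uniform, each child's key is uniform and independent of that child's data. The laws of nested blocks are therefore consistent. Choose the *phase* $\xi$, which locates the origin in the nested blocks, from its shift-invariant distribution. This defines a stationary process.

## 2. The ε-machine records little

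The lengths of past runs of marked symbols determine $\xi$. Almost surely, infinitely many blocks containing the origin are right children. The past determines their keys, and hence the keys of all blocks containing the origin. Marked symbols are thus predictable, and $h_\mu=1-\delta_0$.

Within a level-$J$ block, let $\Gamma^J_t$ consist of the key bits already determined but not yet announced, together with the partial sums of the extractors now being evaluated inside that block. Let it be trivial outside such blocks. The variables $(\xi,\Gamma_t^J)$ become finer as $J$ grows. They are determined by the past, and with fresh data bits they generate the future. Hence $R_t$ is a function of them.

Fix $\xi$. At a data step, $\Gamma_t^J\mapsto\Gamma_{t+1}^J$ is a bijection for each value of the independent bit $X_t$. So
$$I[X_t;\Gamma^J_{t+1}]=H[\Gamma^J_{t+1}]-H[\Gamma^J_t].$$
A marked step deletes one bit, and nothing remains at the end of the block. The sum of these mutual informations over the block is therefore at most its number of marked symbols.

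Averaging over the phase and letting $J\to\infty$ gives $a_0\ge1-2\delta_0$. The first identity in the proof of Theorem 3 shows that $a_k$ is nondecreasing for any process. Thus $h_\mu-a_k\le\delta_0$ for all $k$.

## 3. A predictor that erases little forgets most blocks

Fix $k$. By Theorem 2, it suffices to show that deterministic predictors with $\kappa+\delta_0\le10^{-4}$ have regret bounded away from zero.

With all probabilities conditioned on $\xi$, set
$$p_t=\Pr(X_t|Y_t),\qquad b_t=\Pr(X_{t-k}|Y_{t+1}),\qquad\psi_t=\log(b_t/p_t).$$
Given $\xi$, each position has two possible symbols. Both $\log2p_t$ and $\log2b_t$ are therefore log-likelihood ratios against a fair bit. Let $I_t$ and $I'_t$ be their means, averaged also over $\xi$.

Data bits are independent of $Y_t$, so $I_t\le\delta_0$. Conditioning on $\xi$ can only lower $H[M_t|M_{t+1},W_t]$. The conditional balance equation then gives $\langle I'_t\rangle\le\kappa+\delta_0$.

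The negative part of a log-likelihood ratio with mean $I$ has mean at most $\sqrt I$, by $\ln y\le y-1$ and Pinsker's inequality. Consequently,
$$\langle\mathbb E\psi_t^+\rangle\le3\sqrt{\kappa+\delta_0}\le0.03.\tag{S1}$$

Now fix $\xi$ and a level-$j$ block $[s,t)$, with $s\ge0$ and data $U$. Put $\Psi=\sum_{s\le i<t}\psi_i$. Bayes' rule along a trajectory gives
$$\Pr(Y_s)=\Pr(Y_t)\,2^\Psi\prod_{s\le i<t}\Pr(M_i|M_{i+1},W_i).$$
The trajectory has probability at most $2^{-n_j}\Pr(Y_s)$. For fixed symbols and final memory, the products on the right sum to at most one. Summing also over the marked symbols and the $k$ symbols before the block, we obtain
$$\mathbb E\big[2^{n_j-\Psi}\Pr(U|Y_t)\big]\le2^{k+\ell_j-n_j}.$$

Call the block *forgotten* if $\Pr(U|Y_t)\le2^{-n_j/2}$. Markov's inequality gives
$$\Pr(\Psi\le n_j/4\text{ and the block is not forgotten})\le2^{k-0.15n_j}.\tag{S2}$$
Choose $j_0\ge1$, independently of the predictor, so that these bounds sum to at most $0.1$ over $j\ge j_0$.

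## 4. Forgetting hides the next key

Continue with $\xi$ fixed. Consider a block starting at $s$ with key $K$, and an event $F$ determined by earlier symbols. Say that the block is *$\epsilon$-fresh on $F$* if the law of $(Y_s,K)$ restricted to $F$ is within $\epsilon$ in $\ell^1$ of a product measure whose second factor is uniform.

Suppose a level-$(j+1)$ block is $\epsilon$-fresh on $F$. Its left child is then $\epsilon$-fresh on $F$ as well. We claim that its right child is $(2\epsilon+2n_j^{-2})$-fresh on
$$F'=F\cap\{\text{the left child is forgotten}\}.$$

Let the left child end at $t$. The pair $(Y_t,U)$ is a function of $(Y_s,K',U)$. On $F'$, the law of $((Y_t,U),\theta)$ is therefore within $\epsilon$ of a product with uniform $\theta$. It is then within $2\epsilon$ of $\sigma\otimes\text{uniform}$, where $\sigma$ is its own first marginal.

By definition, $\sigma(y,u)\le2^{-n_j/2}\Pr(Y_t=y)$. Values of $y$ with $\sigma(y)<2^{-n_j/4}\Pr(Y_t=y)$ have total mass at most $2^{-n_j/4}$. For all other values, the extractor property applies to the conditional law of $U$. The configuration at the start of the right child is a function of $(Y_t,\theta)$, which proves the claim.

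To start the induction, let the predictor have $S$ configurations, and consider a right child of large level $J$ whose parent starts at $s\ge0$. For fixed values of $Y_s$ and $K'$, the configuration $Y_t$ is a function of $U$ with at most $S$ values. Except with probability $S2^{-n_J/2}$, it leaves $U$ with min-entropy at least $n_J/2$.

The law of $(Y_t,\operatorname{Ext}_J(\theta,U))$ thus has distance at most $2n_J^{-2}$ from a product with uniform second factor, on average over uniform $\theta$. The actual $Y_s$ may be correlated with the parent's key. Summing the bound over its $S$ possible values shows that the right child is $2Sn_J^{-2}$-fresh on the whole probability space.

Fix a large $J_1$ depending on $S$. For a level-$j_0$ block $A$, descend from its lowest ancestor that is a right child of level $J\ge J_1$. That ancestor's parent starts after time zero, except for a set of blocks $A$ of density zero.

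Let $F_A$ be the event that, at each rightward step of the descent, the left sibling is forgotten. Then $A$ is $\epsilon$-fresh on $F_A$, where
$$\epsilon\le2^{J+1}Sn_J^{-2}+\sum_{j\ge j_0}2^{j-j_0+1}n_j^{-2}\le0.1.$$

## 5. The regret is bounded below

Suppose one of these left siblings has level $j$ and $\Psi>n_j/4$. It begins at most $2.2n_j$ steps before any time in $A$. Every time in $A$ therefore has a backward average of $\psi^+$ exceeding $1/9$.

By the one-sided Hardy–Littlewood maximal inequality and Eq. (S1), such times have expected density at most $0.27$. Level-$j_0$ blocks cover at least $0.9$ of all times, so at most a fraction $0.3$ of them are affected. Together with Eq. (S2), this shows that $\Pr(F_A)$ is asymptotically at least $0.6$ on average over blocks and phases.

Consider the first marked symbol between the two children of $A$. By freshness, any guess based on the current configuration is wrong with probability at least $(\Pr(F_A)-0.1)/2$. Take the guess to be the marked symbol to which the forecast gives more weight. A wrong guess then costs at least one bit.

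Data symbols already contribute at least $1-\delta_0=h_\mu$ to the mean loss. Hence
$$\rho\ge\frac{0.9}{\ell_{j_0}}\cdot\frac{0.6-0.1}{2}>\frac1{5\ell_{j_0}}.$$
This bound does not depend on the predictor. Therefore $Q_k\ge10^{-4}-\delta_0$. ∎
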